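\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[parfill]{parskip}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{trace}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}

\title{On the number of rest points of Logit learning\\ in affine traffic games with identical drivers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a traffic game with two drivers and two routes, payoff-based Logit learning has at most three rest points, of which at most two are stable. We determine how these numbers grow with the number $N$ of drivers, when the drivers are identical and the travel times are affine and strictly increasing. With two routes, the largest possible number of rest points is asymptotic to $3^N$, and the largest number of linearly stable ones is asymptotic to $2^N\sqrt{N/(2\pi)}$. With a fixed number $M\geq 3$ of routes these numbers are $(2^M-1)^N$ up to a constant factor and $(M+1)^N$ up to a polynomial factor. Stable rest points can therefore outnumber the $M^N$ pure strategy profiles exponentially, and this happens in games whose symmetric rest point is still stable.
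\end{abstract}

\section{Introduction}

Drivers who share a congested network seldom know the game they are playing. Each of them sees little more than the duration of her own trips. Cominetti, Melo and Sorin \cite{cms} proposed a learning procedure for Rosenthal's traffic game \cite{ros} that uses only this information. A driver keeps an estimate of every route, chooses among routes by a Logit rule, and revises the estimate of the route she took. The rest points of the associated mean field dynamics correspond to the Logit equilibria \cite{mp} of the game. For small Logit parameters there is only one, and it attracts every orbit \cite{cms}.

Larger parameters were studied by Dumett and Cominetti \cite{dc}. For two drivers and two routes they proved that there are at most three rest points and that at most two are stable. They also proved that if the two drivers are identical and the symmetric rest point is stable, then there is no other. For $N$ drivers and $M$ routes they observed that o-minimality bounds the number of connected components of the set of rest points by some function of $N$ and $M$. In their simulations with identical drivers, non-symmetric rest points appear as the symmetric one loses stability, and the drivers form clusters whose sizes persist from one equilibrium to another.

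In this paper we determine what becomes of the numbers three and two when there are many drivers. We assume throughout that the drivers have the same Logit parameter and that the travel times are affine and strictly increasing. (With two drivers, all travel times are affine.) Let $\cR(N,M)$ and $\cS(N,M)$ be the largest numbers of rest points and of linearly stable rest points in such a game. For two routes we prove that
\[
(1-o(1))\,3^N\leq \cR(N,2)\leq 3^N-2^{N+1}+2,\qquad
\cS(N,2)\sim 2^N\sqrt{\frac{N}{2\pi}}.
\]
The upper bound on $\cR(N,2)$ is attained for $N=2$ and $N=3$. For each fixed $M\geq3$ we prove that
\[
\cR(N,M)=\Theta\big((2^M-1)^N\big),\qquad \cS(N,M)=N^{O(1)}(M+1)^N.
\]
The last two lower bounds come from identical routes whose travel time equals their load. For instance, three such routes with Logit parameter $2.8$ give at least $(1-o(1))4^N$ stable rest points, although there are only $3^N$ pure profiles. In this game the symmetric rest point is stable, and the cluster sizes of the other stable rest points vary by amounts proportional to $N$. Thus neither the uniqueness criterion of \cite{dc} nor the regularity seen in its simulations extends to large games.

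Our analysis rests on the fact that, once the expected loads are given, every driver solves the same mean field equation of Curie--Weiss--Potts type. The solutions used in our examples are well known from the symmetric Potts model \cite{ew} and from the equivalent problem for Gaussian mixtures \cite{efr}. For three states, the bound of four local minimizers is due to K\"ulske and Mei{\ss}ner \cite{km} for equal couplings and to Okahara and Kobayashi \cite{ok} for unequal ones. We need bounds of this kind as tools, and we prove them in the generality required. Our subject is the coupled system of $N$ drivers, where the field is endogenous and stability refers to a non-symmetric Jacobian of order $NM$. We know of no earlier determination of the growth of $\cR$ or $\cS$.

We recall the dynamics in \S\ref{s2} and describe the clusters of a rest point in \S\ref{s3}. In \S\ref{s41} we construct the examples, and in \S\ref{s42} and \S\ref{s43} we show that their growth rates cannot be exceeded. The sharper results for two routes are in \S\ref{s5}.

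\section{Adaptive dynamics in an affine traffic game}\label{s2}

Let $I=\{1,\ldots,N\}$ be the drivers and $R=\{1,\ldots,M\}$ the routes, with $N,M\geq2$. When $u$ drivers take route $r$, its travel time is
\[
C^r_u=c_r+\delta_r(u-1),\qquad \delta_r>0.
\]
Driver $i$ holds estimates $x^i\in\mathbb R^M$ and draws her route from $\pi^i=\sigma(-\beta x^i)$, where $\beta>0$ and $\sigma(v)_r=e^{v_r}/\sum_s e^{v_s}$. The mean field dynamics of \cite{cms,dc} are then
\begin{equation}\label{dyn}
\dot x^{ir}=\pi^{ir}\Big(c_r+\delta_r\sum_{j\neq i}\pi^{jr}-x^{ir}\Big)\qquad\forall\,i\in I,\ r\in R.
\end{equation}
A rest point is determined by its profile $(\pi^i)_{i\in I}$, and we identify the two. We call it \emph{stable} if the Jacobian $J$ of \eqref{dyn} is Hurwitz, that is, if all its eigenvalues have negative real part.

The numbers $\cR(N,M)$ and $\cS(N,M)$ are suprema over $\beta$, $(c_r)$ and $(\delta_r)$. As in \cite{dc}, profiles that differ by a permutation of the drivers are counted separately. Unless stated otherwise, asymptotic notation refers to $N\to\infty$ with $M$ fixed.

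\section{Rest points and their clusters}\label{s3}

Let $\Lambda=\diag(\delta_r)$. A profile is a rest point if and only if every $\pi^i$ solves
\begin{equation}\label{type}
p=\sigma(\beta\Lambda p-h)
\end{equation}
with the common vector $h=\beta(c+\Lambda\sum_{j\in I}\pi^j)$. For any $h\in\mathbb R^M$, we call the solutions of \eqref{type} the \emph{types} for $h$. A \emph{cluster} of a rest point is a maximal set of drivers with the same type.

\subsection{The Jacobian and stable types}

To a probability vector $p$ with positive entries we attach the matrices
\[
D=\diag(p),\qquad \Sigma=D-pp^{\top},\qquad K=-D(\Id-\beta\Lambda\Sigma).
\]
Since the derivative of $\sigma$ is $\Sigma$, the Jacobian at a rest point is
\begin{equation}\label{jac}
(Jy)^i=-D_i\Big(y^i+\beta\Lambda\sum_{j\neq i}\Sigma_jy^j\Big)
=K_iy^i-\beta D_i\Lambda\sum_{j\in I}\Sigma_jy^j.
\end{equation}
We say that a type is \emph{stable} if $\Id-\beta\Lambda^{1/2}\Sigma\Lambda^{1/2}$ is positive definite.

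\begin{lemma}\label{Lstab}
(a) A type is stable if and only if its matrix $K$ is Hurwitz.

(b) A rest point is stable if and only if every cluster with at least two drivers has a stable type, and $J$ is Hurwitz on the space of vectors $(y^i)$ that are constant on each cluster.

(c) Let $p$ be a stable type and put $P_r=\beta\delta_rp_r$. If $P_l>1$, then $P_r<1$ for all $r\neq l$ and $\sum_r p_r/(P_r-1)>0$.
\end{lemma}

\begin{proof}
Part (a) holds because $K$ is similar to $-D^{1/2}(\Id-\beta\Lambda^{1/2}\Sigma\Lambda^{1/2})D^{1/2}$.

For (b), the vectors that are constant on clusters form an invariant subspace. A complement is spanned by the vectors supported on one cluster with $\sum_iy^i=0$. By \eqref{jac}, $J$ acts on these by applying the matrix $K$ of that cluster to each $y^i$.

For (c), the positive definite matrix equals $\diag(1-P_r)+vv^\top$ with $v_r^2=p_rP_r$. If two of the $P_r$ were at least 1, a nonzero vector supported on these coordinates and orthogonal to $v$ would contradict definiteness. The determinant is $\prod_r(1-P_r)\sum_rp_r/(1-P_r)$, and its positivity gives the last claim.
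\end{proof}

\subsection{Rest points with prescribed clusters}

We next apply the o-minimality observation of \cite{dc} with the cluster sizes as real parameters. We use two published results. First, the real exponential field is o-minimal \cite{wilkie}, so the members of a family definable in it have a uniformly bounded number of connected components \cite{dries}. Second, by Ax's theorem \cite{ax}, if $f_1,\ldots,f_n$ $(n\geq1)$ are $\mathbb Q$-linearly independent complex power series in one variable with no constant term, then $\mathbb C(f_1,\ldots,f_n,e^{f_1},\ldots,e^{f_n})$ has transcendence degree at least $n+1$ over $\mathbb C$. For related finiteness results on Gaussian mixtures see \cite{ar,okuno}.

\begin{lemma}\label{Lpart}
There is a constant $B(M,k)$, independent of $N$ and of the game, with the following property. For each partition of $I$ into at most $k$ blocks, at most $B(M,k)$ rest points are constant on every block.
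\end{lemma}

\begin{proof}
Such rest points solve a system in at most $kM$ unknowns. The system is definable in the real exponential field, with $\beta$, $c_r$, $\delta_r$ and the block sizes as parameters. This bounds the number of connected components, and it remains to show that the set of all rest points is finite.

That set is compact and real analytic. If it were infinite, the curve selection lemma would give a non-constant analytic germ $x(s)$ of rest points. Let $f_1,\ldots,f_n$ be a basis of the free abelian group generated by the series $\beta(x^{ir}(s)-x^{ir}(0))$. Every $\pi^{ir}(s)$ lies in the field $\mathbb C(e^{f_1},\ldots,e^{f_n})$. By the rest point equations so does every $x^{ir}(s)$, and hence every $f_j$. This field has transcendence degree at most $n$, contradicting Ax's theorem.
\end{proof}

\section{Counting equilibria on $M$ routes}\label{s4}

\subsection{Lower bounds with identical routes}\label{s41}

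In this subsection $C^r_u=u$, so that $\Lambda=\Id$. Let $T=\{v:\sum_rv_r=0\}$. A linear map of $T$, or of its complexification, that commutes with all permutations of the coordinates is a multiple of the identity.

The idea is to distribute a symmetric family of types among the drivers. For almost all distributions the loads are nearly balanced, and a small change of $h$ absorbs the imbalance.

\begin{lemma}\label{Llift}
Let $\{p^1,\ldots,p^k\}$ be a set of $k$ types for $h=0$ that is invariant under permutations of the routes. Suppose that each $\Id-\beta\Sigma_j$ is invertible, and that the matrices $G_j=(\Id-\beta\Sigma_j)^{-1}\beta\Sigma_j$ satisfy $\sum_j\tr G_j\neq0$. Then for every small $\varepsilon>0$ there is $\eta>0$ such that the following holds for large $N$. If $\tau:I\to\{1,\ldots,k\}$ takes each value $j$ with a frequency $\theta_j$ within $\eta$ of $1/k$, there is a rest point whose clusters are the fibres of $\tau$ and which satisfies $|\pi^i-p^{\tau(i)}|<\varepsilon$ for all $i$. This gives $(1-o(1))k^N$ distinct rest points.
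\end{lemma}

\begin{proof}
By the implicit function theorem, $p^j$ extends to a smooth solution $p^j(v)$ of $p=\sigma(\beta(p-v))$ for small $v\in T$, with derivative $-G_j$ at $v=0$. The profile $\pi^i=p^{\tau(i)}(v)$ is a rest point provided that
\[
\sum_j\theta_jp^j(v)-\frac1M\one-\frac1Nv=0.
\]
We view this as an equation in $T$ with parameters $\theta$ and $1/N$. By symmetry, $v=0$ solves it when $\theta$ is uniform and $1/N=0$. The derivative in $v$ at that point is $-\frac1k\sum_jG_j$. It is a multiple of the identity on $T$, and it is nonzero by the trace condition, since $G_j\one=0$. A second use of the implicit function theorem gives the rest point. For small $\varepsilon$ the rest point determines $\tau$, and by the law of large numbers all but $o(k^N)$ maps $\tau$ are admissible.
\end{proof}

For $h=0$ the uniform vector is a type. To find others, let $p$ equal $a$ on a set of $j$ routes and $b$ on the rest, where $1\leq j<M$ and
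\[
a=\frac{1+(M-j)s}{M},\qquad b=\frac{1-js}{M},\qquad 0<s<\frac1j.
\]
This is a type if and only if $g_j(s):=\ln(a/b)-\beta s$ vanishes. The eigenvalues of $\Sigma$ on $T$ are $a$, $b$ and $Mab$, with multiplicities $j-1$, $M-j-1$ and $1$. For the uniform vector they all equal $1/M$.

\begin{theorem}\label{Tlow1}
Let $M\geq2$ and $C^r_u=u$. For each sufficiently large fixed $\beta$, the dynamics \eqref{dyn} have at least $(1-o(1))(2^M-1)^N$ rest points.
\end{theorem}

\begin{proof}
For $\beta>M$ we have $g_j(0)=0$ and $g_j'(0)=M-\beta<0$, while $g_j\to\infty$ at $1/j$. Choose a positive zero of each $g_j$. Together with the uniform vector, this gives an invariant set of $2^M-1$ types, one for each nonempty set of routes.

As $\beta\to\infty$, the equation $s^{-1}\ln(a/b)=\beta$ forces $s\to1/j$. Hence $\beta a\to\infty$ and $\beta b=\beta ae^{-\beta s}\to0$. The trace in Lemma \ref{Llift} therefore tends to $-(j-1)$ for a set of $j$ routes, including $j=M$. The sum of the traces is negative for large $\beta$, and the lemma applies.
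\end{proof}

To obtain stable rest points we use the following observation. If $\gamma(\lambda)=\sum_r m_rp_r/(\lambda+p_r)$ with all $m_r,p_r>0$, then
\begin{equation}\label{disc}
\gamma(\lambda)\neq0\quad\text{and}\quad\Re\frac1{\gamma(\lambda)}\geq\frac1{\gamma(0)}\qquad\text{whenever }\Re\lambda\geq0.
\end{equation}
Indeed, $\gamma(\lambda)/\gamma(0)$ is a convex combination of points of the convex set $\{z\neq0:\Re(1/z)\geq1\}$.

For $M\geq3$ we define
\[
\beta_M=\inf_{0<s<1}\ \frac1s\ln\frac{1+(M-1)s}{1-s}.
\]
The function under the infimum is $M-\frac12M(M-2)s+O(s^2)$, so $\beta_M<M$. Taking $s=\frac{M-2}{M-1}$ gives $\beta_M\leq\frac{2(M-1)}{M-2}\ln(M-1)$. In particular $\beta_3\leq4\ln2<2.8$.

\begin{theorem}\label{Tlow2}
Let $M\geq3$, $C^r_u=u$ and $\beta_M<\beta<M$. Then the symmetric rest point $\pi^i=\one/M$ is stable for every $N$, and there are at least $(1-o(1))(M+1)^N$ stable rest points. Moreover, there is $\eta>0$ such that, for large $N$, every partition of the drivers into $M+1$ groups with sizes within $\eta N$ of $N/(M+1)$ is the cluster partition of a stable rest point.
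\end{theorem}

\begin{proof}
The uniform type is stable because $\beta<M$. At the symmetric rest point, $J$ acts on constant vectors as $-\frac1M(\Id+\beta(N-1)\Sigma)$. The first claim follows from Lemma \ref{Lstab}.

The function $g_1$ vanishes at 0 with positive slope, is negative somewhere, and tends to $\infty$ at 1. Its derivative
\[
g_1'(s)=\frac{M-1}{1+(M-1)s}+\frac1{1-s}-\beta=\frac1{Mab}-\beta
\]
is strictly convex and has two zeros to the left of the largest zero of $g_1$. So $g_1'>0$ at that largest zero, that is, $\beta Mab<1$. Also $\beta b<\beta/M<1$. We thus obtain $M$ stable types, and $k=M+1$ with the uniform one. Their traces in Lemma \ref{Llift} are positive, so that lemma provides the rest points. For small $\varepsilon$ their types remain stable, and we only have to examine $J$ on the vectors that are constant on clusters.

Let $(y^j)_{j\leq k}$ be such an eigenvector, with eigenvalue $\lambda$ and $\Re\lambda\geq0$. Put $v=N\beta\sum_j\theta_j\Sigma_jy^j$, which lies in the complexification of $T$. By \eqref{jac} we have $y^j=-(\lambda-K_j)^{-1}D_jv$. Hence $v\neq0$ and
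\begin{equation}\label{transfer}
\Big(\frac1N+G(\lambda)\Big)v=0,\qquad G=\sum_j\theta_jG_j,\qquad G_j(\lambda)=\beta\Sigma_j(\lambda-K_j)^{-1}D_j\big|_T.
\end{equation}

We first compute $G$ for the unperturbed types and uniform $\theta$. The equation $(\lambda-K)y=Dv$ reads $(\lambda+D)y=D(v+\beta\Sigma y)$. Therefore $G_j=\Gamma_j(\Id+G_j)$, where $\Gamma_j=\beta\Sigma_j(\lambda+D_j)^{-1}D_j|_T$. Take $p=(a,b,\ldots,b)$, allowing $a=b$. On $\{v\in T:v_1=0\}$ and on $(M-1,-1,\ldots,-1)$, the map $\Gamma_j$ is multiplication by
\[
\beta b\,\frac b{\lambda+b}\qquad\text{and}\qquad
\beta ab\Big(\frac{(M-1)a}{\lambda+a}+\frac b{\lambda+b}\Big)
\]
respectively. Each of these functions $\gamma$ has $\gamma(0)<1$. By \eqref{disc}, the corresponding eigenvalue $(1/\gamma-1)^{-1}$ of $G_j$ has positive real part.

By symmetry the unperturbed $G$ equals $g(\lambda)\Id$, where $g$ is an average of these eigenvalues. Thus $\Re g>0$, and $\lambda g(\lambda)$ has a positive limit at infinity. It follows that $|g(\lambda)|\geq\kappa/(1+|\lambda|)$ on the closed right half-plane, for some $\kappa>0$.

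On that half-plane, $(1+|\lambda|)(\lambda-K)^{-1}$ depends continuously on the Hurwitz matrix $K$, uniformly in $\lambda$. So for $\varepsilon$ and $\eta$ small, independently of $N$, the perturbed map satisfies
\[
\|G(\lambda)-g(\lambda)\Id\|<|g(\lambda)|\leq|g(\lambda)+1/N|.
\]
Then $1/N+G(\lambda)$ is invertible, which contradicts \eqref{transfer}.
\end{proof}

\subsection{The number of rest points}\label{s42}

We return to arbitrary $c_r$ and $\delta_r>0$. Put $w_r=1/(\beta\delta_r)$, $P_r=p_r/w_r$ and $\phi(P)=P-1-\ln P$. Taking logarithms in \eqref{type}, we see that the types for $h$ correspond to the solutions $(P,y)$ of
\begin{equation}\label{lam}
\phi(P_r)=y+t_r\quad\forall\,r\in R,\qquad \sum_rw_rP_r=1,
\end{equation}
where $t_r=h_r-1+\ln w_r$. We write $L\leq1\leq H$ for the two inverse branches of $\phi$ on $[0,\infty)$. Up to a change of variables they are branches of the Lambert function \cite{corless}.

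\begin{lemma}\label{Ltypes}
For every $h$ there are at most $2^M-1$ types.
\end{lemma}

\begin{proof}
With the principal logarithm, $\phi$ is the Schwarz--Christoffel map of the upper half-plane onto $\{\Im z>-\pi\}\setminus[0,\infty)$. It sends the negative axis onto the line $\Im z=-\pi$. The lower half-plane is mapped by reflection. So for $|\Im z|<\pi$ the equation $\phi(P)=z$ has two solutions outside $(-\infty,0]$, counted with multiplicity.

For $0<\Im z<\pi$ these solutions continue $H$ and $L$, with $\Im H>0>\Im L$. On $\Im z=\pi$ we still have $\Im H>0$, while $L$ is real and negative. Uniformly in this strip, $H\sim z$ and $L\to0$ as $\Re z\to\infty$, and $H\sim L\sim z$ as $\Re z\to-\infty$.

Let $\Pi(z)$ be the product of the $2^M$ factors $\sum_rw_rP_r-1$, where each $P_r$ runs over the two solutions for $z+t_r$. Being symmetric in each pair, $\Pi$ is holomorphic for $|\Im z|<\pi$. It is continuous up to the boundary and real on the real axis.

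Each type contributes at least 1 to the order of $\Pi$ at its value of $y$. Indeed, either it makes a holomorphic factor vanish, or some $P_r$ equals 1 and it accounts for at least two factors that are $O(|z-y|^{1/2})$. Different types with the same $y$ use different factors.

By the argument principle and reflection, the number of zeros with $|\Re z|<X$ is $1/\pi$ times the increase of $\arg\Pi$ along the polygonal path through $X$, $X+i\pi$, $-X+i\pi$, $-X$. Let $X\to\infty$. A factor that contains some $H$ has argument near 0 on the first side, lies in the upper half-plane on the second, and has argument near $\pi$ on the third. It contributes $\pi+o(1)$. The one remaining factor has argument near $\pi$ throughout and contributes $o(1)$. So $\Pi$ has $2^M-1$ zeros.
\end{proof}

\begin{theorem}\label{Tall}
For each $M\geq2$ there is a constant $B_M$ such that
\[
(1-o(1))(2^M-1)^N\leq\cR(N,M)\leq B_M(2^M-1)^N.
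\]
\end{theorem}

\begin{proof}
By Lemma \ref{Ltypes}, a rest point has at most $k=2^M-1$ clusters. There are at most $k^N$ such partitions, so Lemma \ref{Lpart} gives the upper bound with $B_M=B(M,k)$. The lower bound is Theorem \ref{Tlow1}.
\end{proof}

\subsection{The number of stable rest points}\label{s43}

To match Theorem \ref{Tlow2} we must bound the number of stable types. We begin by limiting the oscillations of a sum with one branch $H$ and several branches $L$.

\begin{lemma}\label{Losc}
Let $F(y)=wH(y)+\sum_jw_jL(y+d_j)$, with positive weights and a nonempty sum, on the open half-line where all the arguments are positive.

(a) The set where $(e^yF')'<0$ is an interval, possibly empty.

(b) If all $d_j\geq0$ and this interval is nonempty, its left endpoint is $0$.

(c) The functions $e^yL'$ and $e^y(H+L)'$ are non-decreasing on $(0,\infty)$.
\end{lemma}

\begin{proof}
For either branch $P$ put $\xi=1/(1-P)$. Then $P'=1-\xi$ and $\xi'=\xi^2(1-\xi)$, so
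\[
E:=P'+P''=(\xi-1)^2(\xi+1),\qquad \chi:=-\frac{E'}E=\frac{\xi^2(3\xi+1)}{\xi+1}.
\]
Let $Q(\chi)=\frac23\chi^2-\frac{26}9\chi$. One more differentiation gives
\begin{equation}\label{ric}
-\chi'=\frac{2\xi^3(\xi-1)(3\xi^2+5\xi+1)}{(\xi+1)^2}=Q(\chi)+\frac{2\xi^2(43\xi+13)}{9(\xi+1)^2}.
\end{equation}
On the branch $L$ we have $\xi>1$, so $E$ and the last term of \eqref{ric} are positive. This proves the first half of (c). On the branch $H$ we have $E\geq0$ when $H\geq2$. When $H<2$ we have $\xi<-1$, so $E$ and the last term of \eqref{ric} are negative.

It suffices to work where $H<2$. Use the index 0 for $H$, and put $\rho_j=w_jE_j/(w|E_0|)$ and $\rho=\sum_j\rho_j$. Then $(e^yF')'$ has the sign of $\rho-1$. Since $\rho_j'=(\chi_0-\chi_j)\rho_j$, equation \eqref{ric} and the convexity of $Q$ give
\[
\rho''\geq\sum_j\rho_j(\chi_0'-\chi_j')>\sum_j\rho_j\big(Q(\chi_j)-Q(\chi_0)\big)\geq-Q'(\chi_0)\rho'.
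\]
Hence $\rho$ has no local maximum, which proves (a).

The same holds for each $\rho_j$ separately. If $d_j>0$, then $\rho_j$ is positive and tends to 0 as $y\to0$, so it is non-decreasing. Letting $d_j\to0$ extends this monotonicity to $d_j=0$, and (b) follows. Finally, for $F=H+L$ we have $\rho\to1$ as $y\to0$, because $H-1\sim1-L$. Thus $\rho\geq1$, which completes (c).
\end{proof}

\begin{lemma}\label{Lstypes}
For every $h$ there are at most $M+1$ stable types.
\end{lemma}

\begin{proof}
Call a type \emph{low} if all $P_r\leq1$. There is at most one, because $L$ is decreasing. By Lemma \ref{Lstab}(c), any other stable type has a unique \emph{label} $l$ with $P_l>1$, and it corresponds to a zero with positive derivative of
\[
F_l(y)=w_lH(y+t_l)+\sum_{r\neq l}w_rL(y+t_r)-1.
\]
Call it \emph{inner} if $F_l$ has a larger zero. At most $M$ labelled stable types are not inner. Two inner types with the same label would make $F_l'$ take the signs $+,-,+,-$ in this order, contrary to Lemma \ref{Losc}(a). It remains to show that an inner type with label $l$ excludes a low type, and also an inner type with label $k\neq l$ and $t_k\leq t_l$.

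Translate $y$ so that $t_l=0$. Let $y_1$ be the zero of $F_l$ given by the inner type, and let $y_2>y_1$ be another zero. Put
\[
R_-=\{r\neq l:t_r\leq0\},\qquad W=\sum_{r\in R_-}w_r,\qquad m(y)=\sum_{t_r>0}w_rL(y+t_r).
\]

\emph{Step 1: there is no low type.} For $r\in R_-$, regard $v_r=1-L(y+t_r)$ as a function of $v=1-L(y)$. Its slope $L'(y+t_r)/L'(y)$ is at least 1. It is also non-increasing, because $(\ln|L'|)'=-\xi^2$ increases with $y$. Write the chord between $y_1$ and $y_2$ as $\mu_rv-\kappa_r$. Then $\mu_r\geq1$, and $\kappa_r\geq0$ since $v_r\leq v$. Replacing each $v_r$ by its chord turns $F_l$ into
\[
\tilde F=w_lH+\mu(L-1)+m+W+\kappa-1,
\]
where $\mu=\sum_{R_-}w_r\mu_r\geq W$ and $\kappa=\sum_{R_-}w_r\kappa_r\geq0$.

The function $\tilde F$ is defined on $[0,\infty)$ and vanishes at $y_1$ and $y_2$. By concavity of $v_r$ in $v$ we have $\tilde F'(y_1)\geq F_l'(y_1)>0$. Hence $\tilde F'(y^*)<0$ for some $y^*\in(y_1,y_2)$. By Lemma \ref{Losc}(b), $e^y\tilde F'$ decreases on $(0,y_1]$, so $\tilde F'>0$ there. Thus $\tilde F(0)<0$, which gives
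\begin{equation}\label{mass}
w_l+W+m(0)<1.
\end{equation}
A low type has $y\geq0$, so it would satisfy $\sum_rw_rP_r\leq w_l+W+m(0)$. This contradicts \eqref{lam}.

\emph{Step 2: for $k\in R_-$, every zero of $F_k$ exceeds $y^*$.} As $y\to0$ we have $H'\sim-L'\to\infty$, so the positivity of $\tilde F'$ forces $w_l\geq\mu\geq w_k$. Therefore $\mu(H+L)'+m'$ is negative at $y^*$. By Lemma \ref{Losc}(c) it is negative on all of $(0,y^*]$. For $y\leq y^*$ in the domain of $F_k$ we obtain
\[
F_k(y)+1\leq w_l+W+\mu\big(H(y)+L(y)-2\big)+m(y)\leq w_l+W+m(0).
\]
By \eqref{mass}, $F_k(y)<0$.

\emph{Step 3: no inner type has a label $k\in R_-$.} Otherwise there are points $z^*>z_1>y^*$ with $F_k(z_1)=0$ and $F_k'(z^*)<0$. Let $\hat F$ be obtained from $F_k$ by replacing $w_lL(y)$ with $w_lL(y+t_k)$. Since $L$ is decreasing and convex, $\hat F\geq F_k$ and $\hat F'\leq F_k'$.

Up to a constant, $\hat F$ is $w_k(H+L)(y+t_k)$ plus a non-negative combination of translates of $L$, because $w_l\geq w_k$. So $e^y\hat F'$ is non-decreasing by Lemma \ref{Losc}(c), and $\hat F'<0$ up to $z^*$. Hence $\hat F(y_1)>\hat F(z_1)\geq0$. On the other hand, exchanging the weights $w_k$ and $w_l$ in $\hat F$ can only increase it, and $H(y_1+t_k)\leq H(y_1)$. This gives $\hat F(y_1)\leq F_l(y_1)=0$, a contradiction.
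\end{proof}

\begin{theorem}\label{Tstable}
For each $M\geq3$,
\[
(1-o(1))(M+1)^N\leq\cS(N,M)\leq B_M(N+1)^{2^M-1}(M+1)^N.
\]
\end{theorem}

\begin{proof}
A stable rest point has at most $k=2^M-1$ clusters. By Lemmas \ref{Lstab}(b) and \ref{Lstypes}, at most $M+1$ of them contain more than one driver. There are at most $(N+1)^k(M+1)^N$ such partitions, and we apply Lemma \ref{Lpart}. The lower bound is Theorem \ref{Tlow2}.
\end{proof}

\section{The game with two routes}\label{s5}

Let $M=2$ and put $s_i=\pi^{i1}-\pi^{i2}$. Define
\[
\alpha=\frac4{\beta(\delta_1+\delta_2)},\qquad
q=\frac{2(c_2-c_1)+(N-1)(\delta_2-\delta_1)}{\delta_1+\delta_2},
\]
and $f(s)=\alpha\artanh s-s$. Since $\artanh s_i=\frac\beta2(x^{i2}-x^{i1})$, the rest points correspond to the solutions $(s,t)\in(-1,1)^N\times\mathbb R$ of
\begin{equation}\label{two}
f(s_i)=t\quad\forall\,i\in I,\qquad t+\sum_is_i=q.
\end{equation}
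Every $\alpha>0$ and $q\in\mathbb R$ arise from some game. We write $z=1-s^2$, with the same subscripts as $s$, so that $f'(s)=\alpha/z-1$.

\subsection{Stability of rest points}

For $N=2$ the next criterion is Theorem 1 of \cite{dc} with equal Logit parameters.

\begin{proposition}\label{Pstab}
A rest point of a game with two routes is stable if and only if $\diag(f'(s_i))+\one\one^\top$ is positive definite.
\end{proposition}

\begin{proof}
Let $\Re\lambda\geq0$. We have $\Sigma_iy^i=v_i(1,-1)^\top$ with $v_i=z_i(y^{i1}-y^{i2})/4$. By \eqref{jac}, the equation $Jy=\lambda y$ determines $y$ from $v$ and reduces to
\[
v_i=-\gamma_i(\lambda)\sum_{j\neq i}v_j,\qquad
\gamma_i(\lambda)=\frac{\beta z_i}4\sum_{r=1}^2\frac{\delta_r\pi^{ir}}{\lambda+\pi^{ir}}.
\]
Let $A(\lambda)$ have diagonal entries $1/\gamma_i(\lambda)$ and all other entries equal to 1. Then $\lambda$ is an eigenvalue of $J$ exactly when $A(\lambda)$ is singular, and $A(0)$ is the matrix in the statement.

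If $A(0)$ is positive definite, then by \eqref{disc} so is the Hermitian part of $A(\lambda)$, and $A(\lambda)$ is invertible. Otherwise $A(\lambda)$ is singular for some real $\lambda\geq0$, because it is positive definite for large real $\lambda$.
\end{proof}

\subsection{Counting all rest points}

With two routes, the argument principle can be applied to the whole system \eqref{two}. This removes the constant from Theorem \ref{Tall}.

\begin{theorem}\label{Ttwo}
For every $N\geq2$ we have $\cR(N,2)\leq3^N-2^{N+1}+2$, with equality for $N=2$ and $N=3$. Moreover $\cR(N,2)\sim3^N$.
\end{theorem}

\begin{proof}
Extend $f$ to $\Omega=\mathbb C\setminus\{s\in\mathbb R:|s|\geq1\}$, and let $\eta=\pi\alpha/2$. When $s$ tends to a boundary point of $\Omega$ or to infinity, either $|f|\to\infty$ or $|\Im f|\to\eta$. So the number of solutions of $f(s)=t$, counted with multiplicity, is constant in the strip $|\Im t|<\eta$.

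For large real $t$ all solutions are near 1 or near infinity. There is exactly one near 1, as one sees in the variable $\artanh s$. Near infinity $f(s)=-s\pm i\eta+\alpha\artanh(1/s)$ in the two half-planes, and there is exactly one solution in each. The number is therefore three. By continuity and oddness, as $\Re t\to\pm\infty$ in the strip one solution tends to $\pm1$, and the two \emph{unbounded} ones satisfy $s+t\to i\eta$ and $s+t\to-i\eta$.

Let $\Pi(t)$ be the product of the $3^N$ factors $t+\sum_is_i-q$, where each $s_i$ runs over the three solutions. It is holomorphic in the strip and real on the real axis. Each rest point contributes at least 1 to the order of $\Pi$ at its value $t_0$. Indeed, if $m$ is the largest multiplicity among its $s_i$, it accounts for at least $m$ factors that are $O(|t-t_0|^{1/m})$.

We count the zeros of $\Pi$ in the rectangle $|\Re t|<X$, $|\Im t|<\eta-\varepsilon$, taking first $X$ large and then $\varepsilon$ small. For $0<\Im t<\eta$ no solution is real. Looking near a large real $t$, we see that two are in the upper half-plane and one is in the lower. Each satisfies
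\[
\Im(s+t)=\alpha\,\Im\artanh s.
\]
On the top side, the upper solutions therefore have $0<\Im s<\varepsilon$. The lower one is bounded and has $\Im s<-\Im t$, so $\Im(s+t)\leq-\kappa$ for some $\kappa>0$ independent of small $\varepsilon$. Choose $\varepsilon<\kappa/N$. Then, along the top side, the $2^N$ factors that avoid the lower solution have arguments in $(0,\pi)$, and all the others have arguments in $(-\pi,0)$.

On the vertical sides, a factor with $n$ unbounded terms is $(1-n)t+O(1)$. For $n=1$ it tends to a non-real limit, and these limits come in conjugate pairs. So the vertical sides contribute $o(1)$ to the variation of the argument, and the arguments of the factors with $n=1$ sum to $o(1)$ at each top corner.

At the top right corner, the factor with $n=0$ has argument near 0. Among those with $n\geq2$, there are $2^N-1-N$ with argument near $\pi$ and $3^N-2^N-N$ with argument near $-\pi$. At the top left corner, the factor with $n=0$ has argument near $\pi$, and those with $n\geq2$ have argument near 0. As in Lemma \ref{Ltypes}, the number of zeros is
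\[
1-(2^N-1-N)+(3^N-2^N-N)=3^N-2^{N+1}+2.
\]
Together with Theorem \ref{Tlow1}, this gives $\cR(N,2)\sim3^N$.

For the cases of equality take $q=0$ and $\alpha<1$, and let $\bar s>0$ solve $f(\bar s)=0$. For $N=2$ we have the rest points $0$ and $\pm(\bar s,-\bar s)$. For $N=3$ we have $0$, the six permutations of $(\bar s,0,-\bar s)$, and the six permutations of $\pm(s,s,-\tanh(2s/\alpha))$, where $s>0$ solves $\alpha\artanh s+s=\tanh(2s/\alpha)$. Such an $s$ exists because $\alpha+1<2/\alpha$. The totals are 3 and 13.
\end{proof}

\subsection{Counting stable rest points}

If $f(s)=t$ has three distinct real solutions $s_-<s_0<s_+$, then $\alpha<1$ and $z_\pm<\alpha<z_0$. Consider a rest point that uses all three. By Proposition \ref{Pstab} it can be stable only if a single driver is at $s_0$. Suppose this is so, and let $n_\pm$ drivers be at $s_\pm$. The matrix in Proposition \ref{Pstab} then has at most one non-positive eigenvalue, so it is positive definite exactly when its determinant is positive. This means $1+\sum_i1/f'(s_i)<0$, that is,
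\begin{equation}\label{star}
\Big(\frac{n_+z_+}{\alpha-z_+}+\frac{n_-z_-}{\alpha-z_-}\Big)(z_0-\alpha)<\alpha.
\end{equation}
Thus one driver can hold an unstable type if the others react weakly enough. Rest points of this kind determine the growth of $\cS(N,2)$.

\begin{theorem}\label{Ttwostable}
There is a constant $C$ such that, for all $N\geq2$,
\[
N\binom{N-1}{\lfloor(N-1)/2\rfloor}\leq\cS(N,2)\leq N\binom{N-1}{\lfloor(N-1)/2\rfloor}+C\,2^N.
\]
In particular $\cS(N,2)\sim2^N\sqrt{N/(2\pi)}$.
\end{theorem}

\begin{proof}
For the lower bound let $n_+=\lfloor(N-1)/2\rfloor$ and $n_-=N-1-n_+$. Take $\alpha$ small, let $\bar s>0$ solve $f(\bar s)=0$, and put $q=(n_+-n_-)\bar s$. Any profile with one driver at 0 and $n_\pm$ drivers at $\pm\bar s$ solves \eqref{two} with $t=0$. As $\alpha\to0$ we have $z_\pm=\cosh^{-2}(\bar s/\alpha)=o(\alpha^2)$, so \eqref{star} holds and all these profiles are stable.

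For the upper bound fix a large absolute constant $n_0$. By Lemma \ref{Lpart}, there are $O(2^N)$ rest points with at most two clusters, and $O(N^{n_0})$ stable rest points with three clusters and $\min n_\pm<n_0$. It suffices to show that all the remaining stable rest points of a given game have the same $n_+$ and the same $t$, since there are then at most $N\binom{N-1}{n_+}$ of them.

\emph{Step 1: two estimates.} Consider any $t$ with three distinct real solutions and let $\bar z=\max z_\pm$. We claim that
\begin{equation}\label{est}
z_0-\alpha\geq\frac{\alpha-\bar z}3,\qquad \frac{z_0}\alpha\geq\frac12\ln\frac\alpha{\bar z}.
\end{equation}
By oddness we may assume $t\leq0$, so that $s_0\geq0$ and $\bar z=z_+$. The equality $f(s_0)=f(s_+)$ says that $1/\alpha$ is the mean of $1/(1-s^2)$ over $[s_0,s_+]$. On this interval $1/(1-s^2)-1/z_0\geq(s^2-s_0^2)/z_0^2$. Averaging gives
\[
\frac1\alpha-\frac1{z_0}\geq\frac{z_0-\bar z}{3z_0^2}.
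\]
Hence $z_0-\alpha\geq\frac\alpha3(1-\bar z/z_0)$, which implies the first estimate. The second follows from
\[
\ln\frac{z_0}{\bar z}=\int_{s_0}^{s_+}\frac{2s\,ds}{1-s^2}\leq\frac{2(s_+-s_0)}\alpha\leq\frac{2z_0}\alpha.
\]

If $n_\pm\geq n_0$, then \eqref{star} and the first estimate place $t$ in the set $V=\{t:\bar z\leq3\alpha/n_0\}$. This set is an interval, because $\bar z$ increases with $|t|$. By the second estimate, on $V$ we have
\begin{equation}\label{scales}
z_\pm=o(\alpha),\qquad \alpha=o(z_0),\qquad \alpha=o(1).
\end{equation}
Here and in Steps 2 and 3, $o(\cdot)$ refers to $n_0\to\infty$, uniformly over all games and all $t\in V$.

\emph{Step 2: the cluster sizes are determined.} By \eqref{two} we have $q=\alpha\artanh s_0+n_+s_++n_-s_-$. By \eqref{star} we have $n_+z_++n_-z_-<\alpha^2/(z_0-\alpha)$. Since $1-|s_\pm|\leq z_\pm$, it follows that
\[
|q-(n_+-n_-)|\leq\alpha\artanh\sqrt{1-\alpha}+\frac{\alpha^2}{z_0-\alpha}=o(1).
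\]
For large $n_0$ this determines the integer $n_+-n_-$, and hence $n_+$.

\emph{Step 3: the value of $t$ is determined.} Along each branch $ds/dt=z/(\alpha-z)$ and $dz/dt=-2sz/(\alpha-z)$. Let $u=z_\pm/(\alpha-z_\pm)$ and $v=z_0-\alpha$. Differentiating in $t$ and using \eqref{scales}, we find on $V$ that
\begin{align*}
(\ln u)'&=-\frac{2\alpha s_\pm}{(\alpha-z_\pm)^2}=\mp\frac{2+o(1)}\alpha,&
(\ln u)''&=O(z_\pm/\alpha^3)=o(\alpha^{-2}),\\
(\ln v)'&=\frac{2s_0z_0}{(z_0-\alpha)^2}=o(\alpha^{-1}),&
(\ln v)''&=O(z_0^{-2})=o(\alpha^{-2}).
\end{align*}
Therefore $(uv)''=(4+o(1))\,uv/\alpha^2$, which is positive for large $n_0$. The left side of \eqref{star} is then convex on $V$, so the points of $V$ where \eqref{star} holds form an interval. Condition \eqref{star} says precisely that $t+s_0+n_+s_++n_-s_-$ has negative derivative in $t$. This function takes the value $q$ at most once on that interval, as required.

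The last assertion of the theorem follows from Stirling's formula.
\end{proof}

\noindent{\sc Remark.} Seven drivers on two routes can already have 140 stable rest points, against 128 pure profiles.

\section{Summary and future work}

For identical drivers and strictly increasing affine travel times, the largest number of rest points grows with base $2^M-1$. The largest number of stable ones grows with base 2 for two routes and with base $M+1$ for $M\geq3$ routes. For two routes we obtained both numbers asymptotically. Since the examples belong to the general model of \cite{dc}, any bound on the number of rest points in that model must be at least $(1-o(1))(2^M-1)^N$.

For $M\geq3$ we have not determined the constant factor in Theorem \ref{Tall} or the polynomial factor in Theorem \ref{Tstable}. The latter depends on the drivers who hold an unstable type alone, and Theorem \ref{Ttwostable} shows that with two routes they contribute a factor of order $\sqrt N$. Our upper bounds use the fact that all drivers solve the same equation \eqref{type}, so they do not cover unequal Logit parameters or nonlinear travel times. It would be interesting to know whether unequal parameters allow more than $3^N-2^{N+1}+2$ rest points on two affine routes. For $N=2$ they do not, by \cite{dc}.

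\end{document}
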